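# A short proof of posterior contraction for precision matrices under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi, Ghosal and Martin showed that Gaussian measurement error, even of large and unknown variance, does not slow down posterior contraction for a structured precision matrix. This note gives a short, self-contained proof under their conditions on the prior. Inversion and the addition of noise both preserve multiplicative closeness of matrices, so on each cell of a sieve the likelihood is dominated by a multiple of one Gaussian likelihood. Two scalar Gaussian integrals and Hölder's inequality then bound the posterior. No tests, Kullback–Leibler estimates or general contraction theorems are used. We also treat zero error variance, which the original statement includes but its proof does not reach. For precision matrices of unbounded norm, we make two provisos explicit and show that the assertion is false without either.

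**Keywords and phrases:** bracketing, Gaussian graphical model, Loewner order, measurement error, posterior contraction rate.

## 1. Introduction

The conditional dependence among the coordinates of a Gaussian vector is encoded in its precision matrix $\Omega$. When the dimension $p$ is large, $\Omega$ is usually estimated under a structural assumption such as sparsity, which a Bayesian expresses through the prior. Banerjee and Ghosal [1] obtained Frobenius-norm contraction rates for such priors when the vectors are observed exactly. Suppose instead that each vector is measured $m$ times with error:
$$
Y_{ij}=X_i+Z_{ij},\qquad X_i\overset{\rm iid}{\sim}\mathsf N_p(0,\Omega^{-1}),\qquad Z_{ij}\overset{\rm iid}{\sim}\mathsf N_p(0,\nu I_p),
$$
for $i\le n$ and $j\le m$, with the $X$'s independent of the $Z$'s. The stacked replicates $Y_i\in\mathbb R^{mp}$ are then independent, centered Gaussian vectors with covariance
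$$
\Sigma_{\Omega,\nu}=1_m1_m^{\rm T}\otimes\Omega^{-1}+\nu I_{mp}.\tag{1.1}
$$
Byrd, Nghiem and McGee [4] gave a consistent procedure for known $\nu$. Shi, Ghosal and Martin [14, Theorem 3.1] proved that the error-free posterior contraction rate is retained, whether or not $\nu$ is known.

The proof in [14] is, to our knowledge, the only one available. It verifies the conditions of Ghosal, Ghosh and van der Vaart [7]. This involves estimating the Kullback–Leibler divergence and variation, and constructing tests whose power is uniform over small balls, as in Ning, Jeong and Ghosal [12] and Jeong and Ghosal [8]. The resulting Rényi rate is converted to a Frobenius rate through a lemma of [1] and a long perturbation analysis of $\Sigma_{\Omega,\nu}^{-1}$.

Two features of (1.1) make these steps unnecessary. First, it is *linear* in $(\Omega^{-1},\nu)$, so both estimation errors can be read from its blocks. Second, it is *monotone* in $(\Omega^{-1},\nu)$, so if $\Omega$ and $\nu$ each change by a factor of at most $e^\eta$, then so does $\Sigma_{\Omega,\nu}$. This gives a pointwise bound on the likelihood, which replaces the tests.

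The general devices we use are known. Upper brackets were applied to posteriors by Barron, Schervish and Wasserman [2] and Shen and Wasserman [13]. Bracketing a Gaussian density by inflating its covariance appears in Genovese and Wasserman [6] and Maugis and Michel [11]. Taking the square root of the posterior numerator is the method of Walker [15] and Walker, Lijoi and Prünster [16]; see also Martin and Hong [10]. The closest relative of our one lemma is Proposition 1 of Jiang [9], which combines a fractional and a negative moment of the likelihood ratio and is proved with tests for convex sets. Our sieve is essentially that of [14]. The contribution here is to combine these devices with the two features above, and to handle the boundary $\nu=0$.

Section 2 states the theorem, and Section 3 gives two examples marking its limits. The proof is in Appendix A, with its lemma in Appendix B. Appendix C verifies the examples and plays no part in the proof.

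## 2. Contraction under measurement error

### 2.1. Prior and posterior distributions

Following [14], write $\Omega=\Theta+\kappa I_p$, with $\Theta$ positive semi-definite and $\kappa>0$. The prior $\Pi$ is the product of priors $\Pi_\Theta$, $\Pi_\kappa$ and $\Pi_\nu$. With $\phi_\Sigma$ denoting the $\mathsf N(0,\Sigma)$ density, the posterior is
$$
d\Pi_n\propto\prod_{i=1}^n\phi_{\Sigma_{\Omega,\nu}}(Y_i)\,d\Pi .
$$
A known $\nu$ corresponds to a point mass $\Pi_\nu$. If $\nu$ is known to be zero, the likelihood is $\prod_i\phi_{\Omega^{-1}}(X_i)$.

Stars mark true values, and $\mathsf E$ is expectation under the truth. The numbers $m$ and $\nu^\star$ are fixed, while $p$, $\Omega^\star$, $\Pi_\Theta$ and $\Pi_\nu$ may vary with $n$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $N$ for covering numbers, and $F\preceq G$ when $G-F$ is positive semi-definite.

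### 2.2. Posterior contraction rates

For a target rate $\epsilon_n$, put
$$
h_n=n\epsilon_n^2,\qquad \bar\epsilon_n=\epsilon_np^{-1/2},\qquad b_n=\max(1,\|\Omega^\star\|_2).
$$
We assume $\epsilon_n\to0$ and $h_n\gtrsim\log(np)$. In [14], where $p=o(n)$, the latter is written $h_n\gtrsim\log n$.

**Conditions on the prior.** For some positive constants $c_0$, $C$ and $M$:

(a) $\Pi_\kappa$ has a continuous density, and $\Pi_\kappa(\kappa\notin[t^{-1},t])\lesssim e^{-c_0t}$ for $t\ge1$.

(b) There are Borel sets $\mathcal S_n$ and a number $K>0$ such that

  (i) $\log N(\delta_n,\mathcal S_n,\|\cdot\|_2)\lesssim h_n$, where $\delta_n=(2Knp)^{-1}$;

  (ii) $\Pi_\Theta(\mathcal S_n^c)\lesssim e^{-Kh_n}$;

  (iii) $\Pi_\Theta(\|\Theta-\Theta^\star\|_F\le\epsilon_n)\gtrsim e^{-Ch_n}$.

(c) Either $\nu$ is known, or $m\ge2$ and $\Pi_\nu$ is a distribution on $(0,M)$ with $\Pi_\nu(\nu<t^{-1})\lesssim e^{-c_0t}$ for $t\ge1$ and $\Pi_\nu(|\nu-\nu^\star|\le\bar\epsilon_n)\gtrsim e^{-Ch_n}$.

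Here $\Omega^\star=\Theta^\star+\kappa^\star I_p$. As is implicit in [14, (A.5)], $\kappa^\star$ stays in a compact set on which the density of $\Pi_\kappa$ is positive. We need (b)(iii) only at this one $\Theta^\star$, so the low-dimensional structure need not be specified.

**Theorem 2.1** (cf. [14, Theorem 3.1]). *Let $\nu^\star\ge0$, and let $\Omega^\star\succeq\lambda I_p$ for a constant $\lambda>0$. Suppose that Conditions (a)–(c) hold with $K$ sufficiently large. Then, for some constant $L$,*
$$
\mathsf E\,\Pi_n(|\nu-\nu^\star|>L\bar\epsilon_n)\to0.\tag{2.1}
$$
*If $b_n$ is bounded, then also*
$$
\mathsf E\,\Pi_n(\|\Omega-\Omega^\star\|_F>Lb_n^2\epsilon_n)\to0,\tag{2.2}
$$
*so the rate is $\epsilon_n$. For unbounded $b_n$, (2.2) remains true provided that $b_n\epsilon_n\to0$ and, in the single case where $\nu$ is unknown and $\nu^\star=0$, that $K/b_n^2$ is sufficiently large.*

The provisos in the last sentence are not stated in [14]. The first is automatic whenever the asserted rate $b_n^2\epsilon_n$ tends to zero. The second concerns a case outside the original proof, which divides by $\nu^\star$.

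## 3. Examples

The following examples show that neither proviso can be deleted. In both, $\Pi_\kappa$ is a fixed inverse Gaussian distribution.

### 3.1. A very large precision

Let $p=m=1$, let $\nu^\star=1$ be known, and take $\Omega^\star=n$ and $\epsilon_n^2=n^{-1}\log n$. Let $\Pi_\Theta$ be uniform on $\mathcal S_n=[0,n^3]$.

**Proposition 3.1.** *In this setting, Conditions (a)–(c) hold for every constant $K$, but (2.2) fails for every $L$.*

### 3.2. A zero error variance treated as unknown

Let $m=2$, $\nu^\star=0$ and $p=2\ell$, and set
$$
\ell=\lfloor n^{0.9}\rfloor,\quad \epsilon_n=n^{-0.1},\quad\gamma=n^{-0.07},\quad b_n=\log n,\quad \Omega^\star=\operatorname{diag}(b_nI_\ell,I_\ell),\quad\kappa^\star=\tfrac12 .
$$
Let $\Pi_\nu$ put mass $e^{-1/\bar\epsilon_n}$ at $\bar\epsilon_n$ and the rest at $1$. For $v$ uniform on $\{0\}^\ell\times\{\pm\ell^{-1/2}\}^\ell$, define
$$
V_v=\Omega^{\star-1}+\gamma vv^{\rm T},\qquad \Omega_v=(V_v-\bar\epsilon_nI_p/2)^{-1}.
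$$
Under $\Pi_\Theta$, let $\Theta=\Omega_v-I_p/2$ with probability $e^{-b_nh_n}$, and let $\Theta=\Theta^\star$ otherwise. Take $\mathcal S_n=\{\Theta^\star\}$.

**Proposition 3.2.** *In this setting, Conditions (a)–(c) hold for every constant $K$ and $b_n^2\epsilon_n\to0$, but (2.2) fails for every $L$.*

## Appendix A: Proof of the theorem

Throughout, $n$ is large. Lowering $K$ weakens Condition (b), so we may fix $K$ at any value large enough for the argument.

For a model $\mathsf N_q(0,\Sigma_\theta)$ and a true covariance $\Sigma^\star$, define
$$
d=d(\theta)=\|\Sigma^{\star-1/2}\Sigma_\theta\Sigma^{\star-1/2}-I_q\|_F .
$$
Call a set of parameters an *$\eta$-cell* if $\Sigma_\theta\preceq e^\eta\Sigma_{\theta'}$ for all $\theta,\theta'$ in it. Lemma B.1 bounds the posterior of $d$, given the prior mass near the truth and a cover by cells.

We also use the following fact about positive definite $F$ and $G$:
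$$
\|F^{-1}-G^{-1}\|_F\le2\|G^{-1}\|_2^2\|F-G\|_F\quad\text{if}\quad\|G^{-1}\|_2\|F-G\|_F\le\tfrac12.\tag{A.1}
$$
Indeed, the hypothesis gives $F\succeq G/2$, and $F^{-1}-G^{-1}=F^{-1}(G-F)G^{-1}$.

### A.1. Positive error variance

**Step 1:** *Distance and prior mass.* Put $\Delta=\Omega^{-1}-\Omega^{\star-1}$ and $u=\nu-\nu^\star$. The eigenvalues of $\Sigma^\star=\Sigma_{\Omega^\star,\nu^\star}$ lie in $[\nu^\star,\nu^\star+m/\lambda]$, so
$$
d^2\asymp\|\Sigma_{\Omega,\nu}-\Sigma^\star\|_F^2=m\|\Delta+uI_p\|_F^2+m(m-1)\|\Delta\|_F^2 .
$$
Since either $m\ge2$ or $u=0$, the triangle inequality gives
$$
d\asymp\|\Delta\|_F+\sqrt p\,|u|,\tag{A.2}
$$
with constants depending only on $m$, $\nu^\star$ and $\lambda$. Let
$$
\mathcal B=\{\|\Theta-\Theta^\star\|_F\le\epsilon_n,\ |\kappa-\kappa^\star|\le\bar\epsilon_n,\ |u|\le\bar\epsilon_n\}.
$$
The constraint on $\kappa$ has prior probability $\gtrsim\bar\epsilon_n\gtrsim(np)^{-1/2}$. With (b)(iii) and (c), this gives $\Pi(\mathcal B)\ge e^{-C_1h_n}$. On $\mathcal B$ we have $\|\Omega-\Omega^\star\|_F\le2\epsilon_n$, hence $d\le C_2\epsilon_n$ by (A.1) and (A.2). Neither $C_1$ nor $C_2$ depends on $K$.

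**Step 2:** *Cells.* Put $R_n=Kh_n/c_0$, $\tau=e^{-(mnp)^2}$ and $\eta=3R_n\delta_n=3\epsilon_n^2/(2c_0p)$, and let
$$
\mathcal T=\{\Theta\in\mathcal S_n,\ R_n^{-1}\le\kappa\le R_n,\ \tau\le\nu\le M\}.
$$
If $\nu$ is known, omit that coordinate. The tail conditions give $\Pi(\mathcal T^c)\lesssim e^{-Kh_n}$.

Cut $\mathcal T$ into pieces by confining $\Theta$ to a spectral ball of radius $\delta_n$, $\kappa$ to an interval of length $\delta_n$, and $\log\nu$ to an interval of length $\eta$. The number of intervals needed is polynomial in $np$. By (b)(i), the number $J$ of pieces therefore satisfies $\log J\lesssim h_n$.

For two points in the same piece,
$$
\Omega'\preceq\Omega+3\delta_nI_p\preceq(1+3\delta_nR_n)\Omega\preceq e^\eta\Omega .
$$
Thus $\Omega^{-1}\preceq e^\eta\Omega'^{-1}$, and also $\nu\le e^\eta\nu'$. By (1.1), every piece is an $\eta$-cell.

**Step 3:** *Conclusion.* Apply Lemma B.1 with $q=mp$, $t=C_2\epsilon_n$ and $s=L'\epsilon_n$. Since $nq\eta\lesssim h_n$, there is a constant $C_3$, not depending on $L'$, such that
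$$
\{\mathsf E\,\Pi_n(d>s)\}^3\lesssim e^{(C_1+C_2^2)h_n}\big\{e^{-Kh_n}+e^{(C_3-L'^2/18)h_n}\big\}.\tag{A.3}
$$
This tends to zero if $K>C_1+C_2^2$ and $L'$ is large.

On $\{d\le s\}$, (A.2) gives $|u|\lesssim\bar\epsilon_n$, which proves (2.1). It also gives $\|\Delta\|_F\lesssim\epsilon_n$. When $b_n\epsilon_n\to0$, (A.1) with $F=\Omega^{-1}$ and $G=\Omega^{\star-1}$ turns this into $\|\Omega-\Omega^\star\|_F\lesssim b_n^2\epsilon_n$, which proves (2.2). ∎

*Remark.* The plug-in posterior discussed in [14] is covered too, with the unbiased estimator $\hat\nu=\sum_{i,j}\|Y_{ij}-\bar Y_i\|^2/\{np(m-1)\}$. This is independent of the replicate means $\bar Y_i$, and by Chebyshev's inequality $|\hat\nu-\nu^\star|\le\bar\epsilon_n$ with probability tending to one. Condition on such a $\hat\nu$ and apply the three steps to the $\bar Y_i$, with model covariance $\Omega^{-1}+\hat\nu I_p/m$. In place of (A.2), use $d\asymp\|\Delta+(\hat\nu-\nu^\star)I_p/m\|_F$; this norm is within $\epsilon_n$ of $\|\Delta\|_F$.

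### A.2. Zero error variance

Now $Y_{ij}=X_i$, and we apply the lemma to the $X_i$, with $q=p$ and $\Sigma^\star=\Omega^{\star-1}$. Keep $\mathcal B$ and $\mathcal T$ as above, and let $d_0=\|\Omega^{\star1/2}\Omega^{-1}\Omega^{\star1/2}-I_p\|_F$. Use (A.1) with $G=I_p$, taking for $F$ first $\Omega^{\star-1/2}\Omega\Omega^{\star-1/2}$ and then its inverse. This gives
$$
d_0\le4\epsilon_n/\lambda\ \text{ on }\mathcal B,\qquad \|\Omega-\Omega^\star\|_F\le2b_nd_0\ \text{ if }d_0\le\tfrac12 .\tag{A.4}
$$
If $\nu$ is known, then $d=d_0$, and (A.3) and (A.4) finish the proof, even with rate $b_n\epsilon_n$. So let $\nu$ be unknown.

**Step 1:** *Absorbing the replicates into the prior.* The matrix (1.1) acts as $m\Omega^{-1}+\nu I_p$ on $1_m\otimes\mathbb R^p$ and as $\nu I$ on the orthogonal complement. The likelihood is therefore proportional to $\nu^{-k}\prod_i\phi_V(X_i)$, where
$$
V=\Omega^{-1}+\nu I_p/m,\qquad k=np(m-1)/2\ge np/2.
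$$
Hence $\Pi_n$ is the posterior in the model $\mathsf N_p(0,V)$ under the prior $\widetilde\Pi=\Pi_\Theta\times\Pi_\kappa\times Q$, where $dQ\propto\nu^{-k}d\Pi_\nu$.

The tail bound in (c) gives $\int\nu^{-j}d\Pi_\nu\le(C_4j)^j$ for $j\ge1$. So $Q$ is well defined, and
$$
Q(\nu<\tau)\le\tau\int\nu^{-1}dQ\le\tau M^k\{C_4(k+1)\}^{k+1}\le e^{-n}.\tag{A.5}
$$
Because $\nu^{-k}$ is decreasing, $Q(\nu\le\bar\epsilon_n)\ge\Pi_\nu(\nu\le\bar\epsilon_n)$ and $Q(\nu>L\bar\epsilon_n)\le L^{-k}/\Pi_\nu(\nu\le\bar\epsilon_n)$. Consequently,
$$
\widetilde\Pi(\mathcal B)\ge e^{-C_1h_n},\qquad Q(\nu>L\bar\epsilon_n)\le L^{-k}e^{C_1h_n}.\tag{A.6}
$$

**Step 2:** *The error variance.* Let $V_0=\Omega^{\star-1}+\bar\epsilon_nI_p/m$. For $\nu\ge\bar\epsilon_n$, Gaussian convolution gives
$$
\mathsf E\phi_V(X_i)=\phi_{V+\Omega^{\star-1}}(0)\le\phi_{V_0}(0).
$$
On $\mathcal B$ we have $\Omega^{\star-1}/2\preceq V\preceq2V_0$, so
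$$
\phi_V(x)\ge2^{-p/2}\phi_{V_0}(0)\,e^{-x^{\rm T}\Omega^\star x}.
$$
Use the first bound in the numerator of the posterior and the second in the denominator. Since $\sum_iX_i^{\rm T}\Omega^\star X_i\sim\chi^2_{np}$, (A.6) yields, for $L\ge1$,
$$
\mathsf E\,\Pi_n(\nu>L\bar\epsilon_n)\le\mathsf P(\chi^2_{np}>2np)+(2e^4/L)^{np/2}e^{2C_1h_n}.
$$
As $h_n=o(n)$, this proves (2.1) for any $L>2e^4$.

**Step 3:** *The precision matrix.* Assume $b_n\epsilon_n\to0$, and take $K=K_0b_n^2$ with $K_0$ a large constant. For bounded $b_n$, this only requires Condition (b) with a large constant $K$.

Since $Kh_n=o(n)$, (A.5) gives $\widetilde\Pi(\mathcal T^c)\lesssim e^{-Kh_n}$, and the count $\log J\lesssim h_n$ is unchanged. The pieces of $\mathcal T$ are $\eta$-cells for $V$ as well. Moreover,
$$
|d-d_0|\le b_n\sqrt p\,\nu,
$$
so $d\le C_2b_n\epsilon_n$ on $\mathcal B$, now with $C_2=1+4/\lambda$.

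Apply Lemma B.1 with $t=C_2b_n\epsilon_n$ and $s=L'b_n\epsilon_n$. It gives (A.3) with $b_n^2h_n$ in place of $h_n$ and $K_0$ in place of $K$. Together with (2.1), this shows that $d_0\le(L'+L)b_n\epsilon_n$ outside a set whose expected posterior mass tends to zero. Now (A.4) gives (2.2). ∎

## Appendix B: Auxiliary lemma

**Lemma B.1.** *Let $W_1,\dots,W_n$ be i.i.d. $\mathsf N_q(0,\Sigma^\star)$. Let $\Pi_n$ be the posterior from a prior $\Pi$ on a model $\mathsf N_q(0,\Sigma_\theta)$, all covariances being positive definite. If a measurable set $\mathcal T$ is covered by $J$ $\eta$-cells, then for $0<t\le1/4$ and $0<s\le1$,*
$$
\{\mathsf E\,\Pi_n(d>s)\}^3\le\frac{e^{nt^2}}{\Pi(d\le t)}\Big\{\Pi(\mathcal T^c)^{1/2}+Je^{nq\eta-ns^2/36}\Big\}^2 .
$$

*Proof.* Let $r(\Sigma)=\prod_i\phi_\Sigma(W_i)/\phi_{\Sigma^\star}(W_i)$, and put $U(A)=\int_Ar(\Sigma_\theta)\,d\Pi$ and $D=\int r(\Sigma_\theta)\,d\Pi$. Since $\Pi_n(A)=U(A)/D\le\{U(A)/D\}^{1/3}$, Hölder's inequality gives
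$$
\{\mathsf E\,\Pi_n(A)\}^3\le\{\mathsf E\,U(A)^{1/2}\}^2\;\mathsf E D^{-1}.\tag{B.1}
$$

Let $a_1,\dots,a_q$ be the eigenvalues of $\Sigma^{\star-1/2}\Sigma\Sigma^{\star-1/2}$, so that $d^2=\sum_l(a_l-1)^2$ and $|a_l-1|\le d$. Diagonalizing and integrating one coordinate at a time, we obtain
$$
\mathsf E\,r(\Sigma)^{1/2}=\prod_l\Big\{\frac{4a_l}{(1+a_l)^2}\Big\}^{n/4}=\prod_l\Big\{1-\frac{(a_l-1)^2}{(a_l+1)^2}\Big\}^{n/4}\le\exp\Big\{-\frac{nd^2}{4(2+d)^2}\Big\}\tag{B.2}
$$
and, for $d\le1/4$,
$$
\mathsf E\,r(\Sigma)^{-1}=\prod_l\Big\{1+\frac{(a_l-1)^2}{2a_l-1}\Big\}^{n/2}\le e^{nd^2}.
$$
Restrict the integral $D$ to $\{d\le t\}$ and apply Jensen's inequality to the prior conditioned on this set. The last display then gives
$$
\mathsf ED^{-1}\le e^{nt^2}/\Pi(d\le t).\tag{B.3}
$$

Next let $A$ be any measurable set with $d>s$ on $A\cap\mathcal T$. In each cell that meets $A\cap\mathcal T$, choose a point of $A\cap\mathcal T$, and call its covariance $\Sigma_j$. Every $\Sigma$ from that cell satisfies $e^{-\eta}\Sigma_j\preceq\Sigma\preceq e^\eta\Sigma_j$. Comparing determinants and exponents gives the pointwise bound $\phi_\Sigma\le e^{q\eta}\phi_{e^\eta\Sigma_j}$. Therefore
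$$
U(A)^{1/2}\le U(A\setminus\mathcal T)^{1/2}+e^{nq\eta/2}\sum_jr(e^\eta\Sigma_j)^{1/2}.
$$
At $\Sigma_j$, the bound (B.2) is at most $e^{-ns^2/36}$. Multiplying every $a_l$ by $e^\eta$ increases the first product in (B.2) by a factor of at most $e^{nq\eta/4}$. Also $\mathsf EU(A\setminus\mathcal T)=\Pi(A\setminus\mathcal T)$ by Fubini's theorem. Hence
$$
\mathsf E\,U(A)^{1/2}\le\Pi(A\setminus\mathcal T)^{1/2}+Je^{nq\eta-ns^2/36}.\tag{B.4}
$$
Insert (B.3) and (B.4) into (B.1), with $A=\{d>s\}$. ∎

## Appendix C: Proofs for the examples

### C.1. Proof of Proposition 3.1

The entropy of $\mathcal S_n$ is $O(\log n)$ and the probability in (b)(iii) is at least $\epsilon_nn^{-3}$, so the conditions hold. On $\{\Omega\ge n\}$, which has prior mass at least $1/2$, we have $d\le1/n$. For $A=\{\Omega\le n^2\}$ we have $\mathsf EU(A)=\Pi(A)\le1/n$. By (B.1) and (B.3),
$$
\{\mathsf E\,\Pi_n(A)\}^3\le2e^{1/n}/n\to0 .
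$$
The posterior thus concentrates where $|\Omega-\Omega^\star|>n^2-n$, whereas $b_n^2\epsilon_n=o(n^2)$. ∎

### C.2. Proof of Proposition 3.2

Condition (b) holds because $b_n\to\infty$, and (c) holds because $1/\bar\epsilon_n\le h_n$. The matrix $\Omega_v-\Omega^\star$ has two eigenvalues that differ by $(1+o(1))\gamma$. So, whatever the value of $\kappa$, we have $\|\Omega-\Omega^\star\|_F\ge\gamma/4$ outside $A=\{\Theta=\Theta^\star\}$. Since $b_n^2\epsilon_n=o(\gamma)$, it suffices to show that $U(A)/D\to0$ in probability. We work with the model and the prior $\widetilde\Pi$ of Section A.2, noting that $Q(\{1\})\le e^{1/\bar\epsilon_n}\bar\epsilon_n^{\,k}\le e^{-n}$.

For the numerator, take $\mathcal T=A\cap\{\kappa\le n,\ \nu=\bar\epsilon_n\}$. Intervals of length $n^{-2}$ for $\kappa$ cover it by $n^3$ cells with $\eta=2n^{-2}$. On $\mathcal T$, with $x=\kappa-1/2$, the eigenvalues of $\Omega^{\star1/2}V\Omega^{\star1/2}$ are
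$$
\frac{b_n}{b_n+x}+\frac{b_n\bar\epsilon_n}2\qquad\text{and}\qquad\frac1{1+x}+\frac{\bar\epsilon_n}2,
$$
each with multiplicity $\ell$. If $x\le b_n\bar\epsilon_n$, the first is at least $1+b_n\bar\epsilon_n/4$. Otherwise, the second is at most $1-b_n\bar\epsilon_n/4$. Thus $d>b_n\epsilon_n/6$ on $\mathcal T$. By (B.4), for some $c>0$,
$$
\mathsf E\,U(A)^{1/2}\lesssim e^{-cn}+n^3e^{-cb_n^2h_n},
$$
and so $U(A)=o_P(e^{-2b_nh_n})$.

For the denominator, we use the second-moment calculation for a random spike, as in Berthet and Rigollet [3] and Cai and Ma [5]. Let $\bar r$ be the average of $r(V_v)$ over $v$, and let $w$ be an independent copy of $v$. Then $\mathsf E\bar r=1$, and Gaussian integration gives
$$
\mathsf E\bar r^2=\mathsf E_{v,w}\{1-\gamma^2(v^{\rm T}w)^2\}^{-n/2}\le\mathsf E_{v,w}e^{n\gamma^2(v^{\rm T}w)^2}\le(1-2n\gamma^2/\ell)^{-1/2}\to1 .
$$
The last inequality holds because the even moments of $v^{\rm T}w$ are at most those of $\mathsf N(0,1/\ell)$. Hence $\bar r\to1$ in probability.

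If $\Theta=\Omega_v-I_p/2$, $\nu=\bar\epsilon_n$ and $1/2-n^{-2}\le\kappa\le1/2$, then $V_v\preceq V\preceq e^{4/n^2}V_v$, so $r(V)\ge e^{-2}r(V_v)$. It follows that $D\gtrsim n^{-2}e^{-b_nh_n}\bar r$, and therefore $U(A)/D\to0$ in probability. ∎

## References

[1] Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *Journal of Multivariate Analysis* **136** 147–162.

[2] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics* **27** 536–561.

[3] Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *The Annals of Statistics* **41** 1780–1815.

[4] Byrd, M., Nghiem, L. H. and McGee, M. (2021). Bayesian regularization of Gaussian graphical models with measurement error. *Computational Statistics & Data Analysis* **156** 107085.

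[5] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19** 2359–2388.

[6] Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *The Annals of Statistics* **28** 1105–1127.

[7] Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* **28** 500–531.

[8] Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electronic Journal of Statistics* **15** 3040–3111.

[9] Jiang, W. (2014). Some simple formulas for posterior convergence rates. *International Scholarly Research Notices* **2014** 469340.

[10] Martin, R. and Hong, L. (2012). On convergence rates of Bayesian predictive densities and posterior distributions. `arXiv:1210.0103`.

[11] Maugis, C. and Michel, B. (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: Probability and Statistics* **15** 41–68.

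[12] Ning, B., Jeong, S. and Ghosal, S. (2020). Bayesian linear regression for multivariate responses under group sparsity. *Bernoulli* **26** 2353–2382.

[13] Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *The Annals of Statistics* **29** 687–714.

[14] Shi, W., Ghosal, S. and Martin, R. (2021). Bayesian estimation of sparse precision matrices in the presence of Gaussian measurement error. *Electronic Journal of Statistics* **15** 4545–4579.

[15] Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics* **32** 2028–2043.

[16] Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *The Annals of Statistics* **35** 738–746.
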